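# Connectivity Five Is the Threshold for Near-Centralized Averaging with Randomly Placed Malicious Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average consensus in a synchronous network where each agent is malicious independently with probability $\varepsilon$, and malicious agents behave arbitrarily. The topology and $\varepsilon$ are known, the priors are i.i.d. and sub-Gaussian with unknown mean, and performance is the mean-square distance from the average of the regular priors. We prove that i) on every 5-connected graph with at least $\varepsilon^{-2}$ agents, whatever its degrees or expansion, some protocol has error $O(\varepsilon^2\log^{16}(1/\varepsilon))$ per agent, and ii) with Gaussian priors and sufficiently many agents, every protocol has error $\Omega(\varepsilon^2)$ per agent on the complete graph and $\Omega(\varepsilon)$ on certain 4-connected graphs. The protocol combines majority relaying inside coalitions with a data-dependent level of competition. The result concerns achievable accuracy: we do not bound the number of messages by a polynomial in $1/\varepsilon$.

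## I. Introduction

"Never go to sea with two chronometers," sailors were told, "take one or three." Networked systems face the same difficulty. A sensor or robot that receives two conflicting reports needs a third to decide between them. In a large sparse network, however, faulty devices far outnumber the links available to any one agent.

Classical results let the network grow denser with the threat. Reliable transmission with $M$ malicious agents needs connectivity $2M+1$ [1], and the Weighted Mean Subsequence Reduced (W-MSR) algorithm needs a suitable level of $r$-robustness [2]. These conditions give little guidance when degrees are bounded and a fixed fraction of the agents misbehave.

Ballotta, Como, Shamma, and Schenato [3], [4] proposed to measure resilience by the expected quadratic error with respect to the average of random priors. This quantity is meaningful on any graph. They showed that partial competition, in the form of the Friedkin-Johnsen (FJ) dynamics [5], reduces the error caused by stubborn attackers. They also raised two design problems: how to tune competition without knowing the attackers, and how to choose the topology.

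We address these problems for attackers whose locations are random and whose behavior is arbitrary. Suppose that each agent is malicious with a small, known probability $\varepsilon$, that the priors are Gaussian, and that the network is large and its topology known. Even on the complete graph, the error per agent is at least of order $\varepsilon^2$. On bounded-degree graphs, the FJ dynamics with preset parameters has error at least of order $\varepsilon$. Our main finding is that **every 5-connected network attains the rate $\varepsilon^2$ up to a logarithmic factor, whereas some 4-connected networks cannot do better than $\varepsilon$ under any protocol**. The required connectivity depends on neither the network size nor the number of attackers.

The difficulty is that an agent must pool about $\varepsilon^{-2}$ priors, while a route longer than $1/\varepsilon$ hops is likely to contain an attacker. We show that wherever a 5-connected graph fails to expand, a coalition of agents can create shortcuts that fail only if two attackers fall in the same small set. With these shortcuts, every agent reaches enough priors in logarithmically many hops.

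Section II gives the model. Section III proves the lower bounds, and Section IV builds and analyzes the protocol. Section V compares the results with earlier work, and Section VI lists open problems. The main graph-theoretic lemma is proved in the Appendix.

## II. Setup

The agents $\mathcal V=\{1,\dots,N\}$, with $N\ge10$, communicate over an undirected graph $G$. For a graph $H$ and a vertex set $A$, let $\partial_HA$ be the set of vertices outside $A$ that have a neighbor in $A$. Connectivity always means vertex connectivity. Agent $i$ holds a prior $\theta_i$.

**Assumption 1 (Priors).** The priors are i.i.d. with unknown mean $\mu$, and $\mathbb E[\exp(t(\theta_i-\mu))]\le\exp(t^2/2)$ for all real $t$.

**Assumption 2 (Malicious agents).** The set $\mathcal M$ of malicious agents is random and independent of the priors. For a known $\varepsilon\in(0,1/8]$,
$$\mathbb P(u\in\mathcal M,\ v\in\mathcal M)\le\varepsilon^2\qquad\text{for all }u\ne v.\tag{1}$$
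Malicious agents know all priors and the protocol. They may collude, randomize, and send arbitrary and different messages to different neighbors.

Condition (1) holds under *independent placement*, where each agent is malicious independently with probability $\varepsilon$. It also holds for a uniformly random set of $M\le\varepsilon N$ agents.

The regular agents $\mathcal R=\mathcal V\setminus\mathcal M$ follow a *protocol*. This is a deterministic rule, which may depend on $G$ and $\varepsilon$. It specifies the messages an agent sends in each synchronous round and its final state $x_i$, as functions of its label, its prior, and the messages received from each neighbor. Missing or malformed messages are read as $0$. The lower bounds allow infinitely many rounds, and so cover steady states.

As in [3], the *consensus error* is
$$e_{\mathcal R}\doteq\mathbb E\Big[\sum_{i\in\mathcal R}(x_i-\bar\theta_{\mathcal R})^2\Big],$$
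where $\bar\theta_{\mathcal R}$ is the average of the regular priors. Here the expectation also includes the placement of the attackers. Let $e_\mu$ be the same quantity with $\mu$ in place of $\bar\theta_{\mathcal R}$. Since $\mathbb E[\sum_{i\in\mathcal R}(\bar\theta_{\mathcal R}-\mu)^2]\le1$,
$$e_\mu/2-1\le e_{\mathcal R}\le2e_\mu+2.\tag{2}$$

The *reference model* has independent placement and $\mathcal N(\mu,1)$ priors. In this model, $e^*(G,\varepsilon)$ denotes the infimum over protocols of the supremum of $e_{\mathcal R}$ over $\mu$ and over attacks.

*Remark 1 (Unknown mean).* The priors in [3] have mean zero. This is harmless for the FJ dynamics, which commutes with translations. When all protocols are allowed, the mean must be unknown, since otherwise $x_i\equiv\mu$ would give $e_{\mathcal R}\le1$ without communication.

## III. Limits of Resilient Consensus

Throughout this section we use the reference model. We also use the fact that the total variation distance between $\mathcal N(0,I_m)$ and $\mathcal N(\delta\mathbf 1,I_m)$ is at most $\delta\sqrt m/2$.

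### A. The FJ Dynamics and the Centralized Benchmark

The FJ dynamics is
$$x_i(k+1)=\lambda_i\theta_i+(1-\lambda_i)\sum_jW_{ij}x_j(k),$$
where $W$ is row-stochastic, has zero diagonal, and is supported on the edges of $G$.

**Proposition 1 (Preset competition).** Let $G$ have maximum degree $\Delta$, and let $W$ and $\lambda_i\in(0,1]$ be fixed in advance. If each malicious agent constantly transmits its own prior, the steady state has $e_{\mathcal R}\ge\varepsilon N/(3\Delta)-1$.

*Proof.* Given $\mathcal M$, the steady state is a convex combination $x_i=\sum_jJ_{ij}\theta_j$. For $i\in\mathcal R$ and $m\in\mathcal M$, the fixed-point equation gives $J_{ii}\ge\lambda_i$ and $J_{im}\ge(1-\lambda_i)W_{im}$. Since $\sum_mW_{im}^2\ge1/\Delta$,
$$e_\mu\ge(1-\varepsilon)\sum_i\Big(\lambda_i^2+(1-\lambda_i)^2\frac\varepsilon\Delta\Big)\ge\frac{(1-\varepsilon)\varepsilon N}{\Delta+\varepsilon}\ge\frac{2\varepsilon N}{3\Delta}.$$
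Now apply (2). ∎

The next bound is the standard two-point argument for Huber's contamination model [6], [7].

**Proposition 2 (Centralized benchmark).** Every graph, including the complete graph, has $e^*(G,\varepsilon)\ge\frac38\varepsilon^2N-1$.

*Proof.* Let $p_0,p_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(2\varepsilon,1)$. Their total variation distance is at most $\varepsilon$, so there is a probability density $q\ge(1-\varepsilon)\max(p_0,p_1)$.

Let all agents run the protocol on independent inputs $t_j\sim q$. In world $w\in\{0,1\}$, declare agent $j$ regular, with prior $t_j$, with conditional probability $(1-\varepsilon)p_w(t_j)/q(t_j)$. Each world is an instance of the reference model in which malicious agents use false inputs.

The final states are the same in the two worlds, and each agent is regular in both with probability at least $1-2\varepsilon\ge3/4$. Since $x^2+(x-2\varepsilon)^2\ge2\varepsilon^2$, one world has $e_\mu\ge\frac34\varepsilon^2N$. Apply (2). ∎

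### B. Connectivity Four Is Insufficient

We next glue two executions together, in the manner of [8], so as to confuse many groups of agents at once.

**Lemma 1 (Indistinguishable placements).** Let $(F_0,F_1)$ be any coupling of two sets, each distributed according to independent placement. For $k\ge1$, let $\nu$ count the agents that lie in components of $G-(F_0\cup F_1)$ of size at most $k$. Then
$$e^*(G,\varepsilon)\ge\frac{\mathbb E[\nu]}{16k}-1.$$

*Proof.* Put $\delta=k^{-1/2}$. World $w\in\{0,1\}$ has malicious set $F_w$ and mean $w\delta$. Given $(F_0,F_1)$, couple the priors of the two worlds so that, independently on each component of size at most $k$, they coincide with probability at least $1/2$. Call an agent *shared* if this happens on its component. Draw all other priors independently. In each world, the priors have the correct law and are independent of the malicious set.

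Create one copy of the protocol for each pair $(v,w)$ with $v\notin F_w$, and identify the two copies of each shared agent. A copy of $v$ receives from a neighbor $u$ the messages of the copy of $u$ that lies in a common world with it. If there is no such copy, it receives zeros. This is unambiguous, because a neighbor of a shared agent either is shared or belongs to $F_0\cup F_1$, and so has at most one copy.

The copies in world $w$ form a valid execution with malicious set $F_w$. The attackers can produce their messages by sampling the other world from its conditional law and simulating the joint system.

A shared agent has the same final state in both worlds, so its two squared errors from the means sum to at least $\delta^2/2$. The expected number of shared agents is at least $\mathbb E[\nu]/2$. Thus one world has $e_\mu\ge\mathbb E[\nu]/(8k)$, and (2) applies. ∎

**Theorem 1 (A 4-connected obstruction).** Let $N$ be even, and let $G$ be the 4-connected ring in which every agent is adjacent to the two nearest agents on each side. Then $e^*(G,\varepsilon)\ge\varepsilon N/160-1$.

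*Proof.* We may assume $N\ge160/\varepsilon$. Group the agents into pairs $\{2t-1,2t\}$. Every edge lies within a pair or joins cyclically consecutive pairs. Obtain $F_1$ from $F_0$ by exchanging the two members of every pair. Then $F_0\cup F_1$ is the union of the pairs hit by $F_0$.

Let $m=\lceil1/\varepsilon\rceil$ and fix an agent. With probability
$$(1-\varepsilon)^2\big(1-(1-\varepsilon)^{2m}\big)^2\ge(7/8)^2(1-\exp(-2))^2>1/2,$$
its pair is not hit, while at least one of the next $m$ pairs on each side is hit. Its component then has fewer than $4m\le5/\varepsilon$ agents. Apply Lemma 1 with $k=5/\varepsilon$ and $\mathbb E[\nu]\ge N/2$. ∎

## IV. A Resilient Strategy for 5-Connected Networks

We work under a condition weaker than 5-connectivity, which allows small sets to have only three neighbors.

**Assumption 3 (Communication network).** For some integer $s\ge1$, every nonempty $A\subseteq\mathcal V$ with $|A|\le N/2$ satisfies
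$$|\partial_GA|\ge3,\qquad\text{and}\qquad|\partial_GA|\ge5\ \text{ if }|A|\ge s.\tag{3}$$

Every 5-connected graph satisfies this with $s=1$. A 3-connected graph with $|\partial_GA|\ge h|A|$ for all $|A|\le N/2$ satisfies it with $s=\lceil5/h\rceil$. In particular, it covers 3-connected expanders of degree three, the degree used in the experiments of [3].

From now on, Assumptions 1–3 hold, and constants in $O(\cdot)$ depend only on $s$. Define
$$L\doteq2\ln\frac1\varepsilon,\qquad \bar n\doteq\min\Big\{\frac N2,\ \varepsilon^{-2}\Big\},\qquad\eta\doteq\frac1{80(s+1)^s},\qquad\ell\doteq s+\Big\lceil\frac{6L}\eta\Big\rceil.$$
Note that $L>4$, $\bar n\le\exp(L)$, and $\ell=O(L)$. All sets and routes below are computed offline from $G$ and $\varepsilon$. Different transmissions use different time slots.

### A. Protected Links

A *check* is a set of agents. It *passes* if it contains at most one malicious agent. Checks are a device of the analysis, and the agents never test them. By (1), a check of size $b$ fails with probability at most $b^2\varepsilon^2$.

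Given a family $\mathcal C$ of checks, two agents are *$\mathcal C$-linked* if each has a finite procedure for sending a real number to the other, and the number arrives unchanged whenever both agents are regular and all checks in $\mathcal C$ pass. Neighbors in $G$ are always linked, and enlarging $\mathcal C$ preserves links. The majority rule of [1] creates new links.

**Lemma 2 (Majority relaying).** Suppose that $u$ and $v$ are joined by three internally disjoint paths of $\mathcal C$-links, and that one check of $\mathcal C$ contains all their internal agents. Then $u$ and $v$ are $\mathcal C$-linked.

*Proof.* Relay the number along all three paths, and let the receiver take the median. If the endpoints are regular and all checks pass, at least two paths consist of regular agents and deliver the number unchanged. ∎

The paths in Lemma 2 may use links created earlier, even if the procedures for those links share physical relays.

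### B. Coalitions and Short Routes

Let $g(a)\doteq\eta a^{1-1/L}$, so that
$$\eta a/3\le g(a)\le\eta a\qquad\text{for }1\le a\le\exp(L).\tag{4}$$
Call a vertex set $A$ of a graph $H$ *tight* if
$$|A|\ge s\qquad\text{and}\qquad|\partial_HA|\le\tfrac92+g(|A|).$$
Tight sets are the places where expansion fails. The next lemma shows that most of a minimal tight set is well connected. Its use of an extremal set with a slowly varying threshold follows the sublinear-expander method of Komlós and Szemerédi [9].

**Lemma 3 (Minimal tight sets).** Let $A$ be an inclusion-minimal tight set of $H$, with $|A|\le\exp(L)$. Suppose that every nonempty subset of $A$ satisfies (3) with $H$ in place of $G$. Then $|A|\ge80$, and there is $K_0\subseteq A$ such that:

1. the set $O\doteq(A\setminus K_0)\cup\partial_HA$ has at most $|A|/8$ elements;
2. any two nonadjacent vertices of $K_0$ are joined in $H$ by three internally disjoint paths with $O(L^6)$ vertices in total.

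*Proof.* See the Appendix. ∎

*Remark 2 (Why five).* The constant $9/2$ must exceed $4$, because splitting a set along two vertices can add four to the total boundary. It must also be smaller than the guaranteed boundary size, so that a tight set is much larger than its boundary. Five is the first integer that leaves room for both requirements.

We now turn tight sets into coalitions until the network expands.

**Proposition 3 (Short routes).** Fix an agent $i$, a set $X\subseteq\mathcal V\setminus\{i\}$ with $|X|\le2$, and an integer $1\le n\le\bar n$. There are a set $U\ni i$ of $n$ agents and a family $\mathcal C$ of at most $8n$ checks, each of size $O(L^6)$, such that every $j\in U$ has a *route* to $i$: a path of at most $\ell$ $\mathcal C$-links whose vertices avoid $X$.

Agents of $X$ may still serve as relays within a link.

*Proof.* We maintain a set $U$ of explored agents, a set $Z\subseteq U\setminus\{i\}$ of retired agents, a graph $H$ on $\mathcal V\setminus Z$, and a family $\mathcal C$. Initially $U=\{i\}$, $Z=\emptyset$, $H=G$, and $\mathcal C=\emptyset$. The invariants are:

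- **(I1)** Every edge of $H$ is a $\mathcal C$-link.
- **(I2)** Two agents outside $Z$ are adjacent in $H$ if they are joined by a path of $G$ whose internal vertices, if any, lie in $Z$.
- **(I3)** Every agent of $U$ has a route.
- **(I4)** $|\mathcal C|\le8|Z|$, and every check has size $O(L^6)$.

While $|U|\le n$, every nonempty $A\subseteq U\setminus Z$ satisfies (3) in $H$. To see this, let $\tilde A$ consist of $A$ and all retired agents reachable from $A$ in $G$ through retired agents. Then $|A|\le|\tilde A|\le N/2$. Moreover, $\partial_G\tilde A$ avoids $Z$, so (I2) gives $\partial_G\tilde A\subseteq\partial_HA$.

As long as $|U|<n$, we perform one of two steps.

*Exploration step: $U\setminus Z$ contains no tight set of $H$.* Let $B_k$ be the ball of radius $k$ about $i$ in $H-X$, and suppose that $B_\ell\subseteq U$. For $k<\ell$,
$$|B_{k+1}|\ge|B_k|+|\partial_HB_k|-2\ge|B_k|+1.$$
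Hence $|B_k|\ge s$ for $s\le k<\ell$. These balls are not tight, so (4) gives $|B_{k+1}|\ge(1+\eta/3)|B_k|$. It follows that $|B_\ell|>\exp(L)\ge n$, a contradiction. We can therefore add an agent of $B_\ell\setminus U$ to $U$, with a shortest path in $H-X$ as its route.

*Coalition step: $U\setminus Z$ contains a tight set of $H$.* Take a minimal one, $A$, and let $K_0$ and $O$ be as in Lemma 3. Choose three *hubs* in $K_0$, and apply Lemma 2 in three stages.

1. For each hub and each agent of $K_0$ not adjacent to it, add the vertex set of the three paths from Lemma 3 as a check. Each hub is now linked to all other agents of $K_0$.
2. Add the set of hubs as a check. All pairs in $K_0$ are now linked.
3. For each $w\in O$ with at least three neighbors in $K_0$, add three such neighbors as a check. Then $w$ is linked to all of $K_0$. Any two such agents are linked through the hubs.

Let the coalition $K$ consist of $K_0$ and the agents $w$ of stage 3, and make $K$ a clique of $H$. Then retire, and delete from $H$, every agent of $K_0\setminus\{i\}$ that has no neighbor in $O\setminus K$.

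Invariants (I1) and (I3) persist, because links are never lost. For (I2), consider a path of $G$ between two surviving agents whose internal vertices are now retired. By the old (I2), its vertices that were not retired earlier form a path in the old $H$. If that path has an internal vertex, both endpoints are neighbors of newly retired agents. All such neighbors lie in $K$, so the endpoints are now adjacent. If it has no internal vertex, they were already adjacent.

For (I4), we added at most $3|A|+1+|O|\le4|A|$ checks. Each agent of $O\setminus K$ has at most two neighbors in $K_0$, so the number of newly retired agents is at least
$$|K_0|-2|O|-1\ge\tfrac58|A|-1\ge\tfrac12|A|.$$

Every step enlarges $U$ or $Z$, and $|Z|\le|U|\le n$. The construction therefore ends with $|U|=n$. ∎

### C. Estimating the Mean at One Scale

A single attacker close to $i$ might lie on most of its routes. This can happen with probability of order $\varepsilon$, which is too large to ignore. The agent therefore computes one estimate for each pair of suspects.

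**Proposition 4 (Estimate at scale $n$).** For every integer $1\le n\le\bar n$, agent $i$ can compute a number $z$ such that, under every attack,
$$\mathbb P\Big(i\in\mathcal R,\ |z-\mu|>15\sqrt{L/n}\Big)=O(L^{14}n\varepsilon^2).$$

*Proof.* *Choice of routes.* For each admissible $X$, take $U_X$, $\mathcal C_X$, and the routes from Proposition 3. Let $P_{X,j}$ be the set of vertices other than $i$ on the route of $j$. Define the load
$$w_X(v)\doteq|\{j\in U_X:v\in P_{X,j}\}|,$$
and call $v$ *$X$-heavy* if $w_X(v)>n/4$. The loads sum to at most $n\ell$, so at most $4\ell$ agents are $X$-heavy. None of them lies in $X\cup\{i\}$.

Let $\mathcal X$ be the smallest family that contains $\emptyset$ and contains $X\cup\{v\}$ whenever $X\in\mathcal X$, $|X|\le1$, and $v$ is $X$-heavy. Then $|\mathcal X|\le1+4\ell+16\ell^2=O(L^2)$.

Given a set $Y$ of at most two agents, start from $X=\emptyset$. While $Y$ has an $X$-heavy element, add the one with the smallest label to $X$. This ends at a set $X(Y)\in\mathcal X$ for which no element of $Y$ is heavy. Consequently,
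$$S(Y)\doteq\{j\in U_{X(Y)}:P_{X(Y),j}\cap Y=\emptyset\}$$
has at least $n/2$ elements.

*The estimate.* For each $X\in\mathcal X$, every $j\in U_X$ sends its prior along its route. With $\beta\doteq\sqrt{2L}$, agent $i$ projects the received number onto $[\theta_i-2\beta,\theta_i+2\beta]$ and calls the result $y_{X,j}$. It then computes
$$z(Y)\doteq\frac1{|S(Y)|}\sum_{j\in S(Y)}y_{X(Y),j},\qquad z\doteq\max_{u\in\mathcal V}\min_{v\in\mathcal V}z(\{u,v\}).\tag{5}$$

*Good events.* Put $w=\sum_{X\in\mathcal X}w_X$. Let $u_0$ be a malicious agent with the largest $w$, or any agent if $\mathcal M=\emptyset$. Set $\Lambda=\sum_{v\in\mathcal M\setminus\{u_0\}}w(v)$. Consider four events.

(a) All checks in all $\mathcal C_X$, $X\in\mathcal X$, pass. This fails with probability at most $8n|\mathcal X|\cdot O(L^{12})\varepsilon^2=O(L^{14}n\varepsilon^2)$.

(b) $\Lambda\le\sqrt n$. Since $w(v)^2\le w(u_0)w(v)$ for $v\in\mathcal M$,
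$$\Lambda^2\le\sum_{v,v'\in\mathcal M,\ v\ne v'}w(v)w(v'),$$
where the sum is over ordered pairs. By (1), $\mathbb E[\Lambda^2]\le\varepsilon^2(|\mathcal X|n\ell)^2$. By Markov's inequality, (b) fails with probability $O(L^6n\varepsilon^2)$.

(c) $|\theta_j-\mu|\le\beta$ for all $j\in\bigcup_{X\in\mathcal X}U_X$. This fails with probability at most $2|\mathcal X|n\exp(-L)=O(L^2n\varepsilon^2)$.

(d) For every $Y$, the average of the true priors over $S(Y)$ is within $\sqrt{12L/n}$ of $\mu$. The sets $S(Y)$ are deterministic, and there are at most $|\mathcal X|(n\ell+1)^2$ distinct ones. Each violates the bound with probability at most $2\exp(-3L)$. Thus (d) fails with probability $O(L^4\varepsilon^2)$.

*Accuracy.* Suppose that $i$ is regular and (a)–(d) hold. Take $Y=\{u_0,v\}$ for any $v$. The routes of the agents in $S(Y)$ avoid $u_0$, so at most $\Lambda\le\sqrt n$ of them contain a malicious vertex. For every other $j\in S(Y)$, (a) and (c) give $y_{X(Y),j}=\theta_j$. For the exceptional ones, (c) gives $|y_{X(Y),j}-\theta_j|\le4\beta$. Hence
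$$|z(\{u_0,v\})-\mu|\le\frac{\sqrt{12L}+8\beta}{\sqrt n}\le15\sqrt{L/n}\qquad\text{for all }v.$$
Choosing $u=u_0$ in (5) gives $z\ge\mu-15\sqrt{L/n}$. Choosing $v=u_0$ for each $u$ gives $z\le\mu+15\sqrt{L/n}$. ∎

### D. Tuning Competition Across Scales

Larger scales are more precise but more likely to be corrupted. Each agent resolves this trade-off from its own data, by a variant of Lepski's method [10].

Let $\bar k$ be the largest integer with $4^{\bar k}\le\bar n$, and put $r_k\doteq15\sqrt L\,2^{-k}$. Let $z_i(0)=\theta_i$, and for $1\le k\le\bar k$ let $z_i(k)$ be the estimate (5) with $n=4^k$. Starting from $x_i(0)=\theta_i$, agent $i$ updates
$$x_i(k)=\lambda_i(k)\,x_i(k-1)+(1-\lambda_i(k))\,z_i(k),\tag{6}$$
where $\lambda_i(k)$ is the smallest number in $[0,1]$ for which $|x_i(k)-x_i(k-1)|\le3r_k$. Its final state is $x_i=x_i(\bar k)$.

As in the FJ dynamics, $\lambda_i(k)$ measures competition. The agent collaborates fully when a new estimate is compatible with its current state, and competes more as the discrepancy grows.

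**Theorem 2 (Near-centralized resilience).** Under Assumptions 1–3, for every $\mu$ and every attack, protocol (5)–(6) satisfies
$$e_{\mathcal R}\le C_s\Big(\ln\frac1\varepsilon+\varepsilon^2N\ln^{16}\frac1\varepsilon\Big),$$
where $C_s$ depends only on $s$. In particular, the bound holds with an absolute constant on all 5-connected graphs.

*Proof.* Fix an agent $i$, and call an index $k$ *bad* if $|z_i(k)-\mu|>r_k$. Since $r_{k-1}+r_k=3r_k$, induction gives $x_i(k)=z_i(k)$ before the first bad index. There are three cases.

- If no index is bad, then $|x_i-\mu|\le r_{\bar k}$.
- If the first bad index is $k\ge1$, then $|x_i-\mu|\le r_{k-1}+3\sum_{t\ge k}r_t=8r_k$.
- If $0$ is bad, then $|x_i-\mu|\le|\theta_i-\mu|+3r_0\le4|\theta_i-\mu|$.

By Assumption 1 and the Cauchy–Schwarz inequality, the last case contributes $O(\exp(-r_0^2/4))=O(\varepsilon^2)$ to the mean-square error. Proposition 4 then gives
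$$\mathbb E\big[(x_i-\mu)^2\mathbf 1_{\{i\in\mathcal R\}}\big]\le r_{\bar k}^2+\sum_{k=1}^{\bar k}64r_k^2\cdot O(L^{14}4^k\varepsilon^2)+O(\varepsilon^2).$$
We have $r_k^24^k=225L$, $\bar k\le L$, and $r_{\bar k}^2\le900L(2/N+\varepsilon^2)$. The right-hand side is therefore $O(L/N+L^{16}\varepsilon^2)$. Sum over $i$ and apply (2). ∎

Proposition 2 and Theorems 1–2 together locate the threshold.

**Corollary 1 (Connectivity threshold).** In the reference model, define
$$E_\kappa(\varepsilon)\doteq\limsup_{N\to\infty}\ \max_G\frac{e^*(G,\varepsilon)}N,$$
where $G$ ranges over the $\kappa$-connected graphs with $N$ agents. There is an absolute constant $C$ such that, for all $\varepsilon\in(0,1/8]$,
$$E_\kappa(\varepsilon)\ge\frac\varepsilon{160}\quad\text{if }\kappa\le4,\qquad\frac38\varepsilon^2\le E_\kappa(\varepsilon)\le C\varepsilon^2\ln^{16}\frac1\varepsilon\quad\text{if }\kappa\ge5.$$

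*Remark 3 (Both numbers in Assumption 3 are sharp).* By Theorem 1, the number 5 in (3) cannot be replaced by 4. Nor can 3 be replaced by 2. Let $N\ge30$ be divisible by three. Take a 5-connected graph on $2N/3$ agents, split them into pairs, and attach one new agent to both members of each pair. Every set with $3\le|A|\le N/2$ has at least five neighbors, and every smaller nonempty set has at least two. Under the coupling that exchanges the members of each pair, a new agent is an isolated vertex of $G-(F_0\cup F_1)$ with probability $(1-\varepsilon)\varepsilon(2-\varepsilon)\ge\varepsilon$. Lemma 1 with $k=1$ gives $e^*\ge\varepsilon N/48-1$.

## V. Comparison with Existing Literature

The closest works in objective are [3], [4], which analyze the FJ dynamics against constant or noisy stubborn agents. On large bounded-degree graphs, Proposition 1 shows that preset weights and competition parameters leave an error of order at least $\varepsilon$ per agent. Under Assumption 3, Theorem 2 lowers this to $\varepsilon^{2+o(1)}$ as $\varepsilon\to0$, against arbitrary and unbounded attacks. In exchange, it requires light-tailed priors, knowledge of the topology, and much more communication.

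The guarantees for W-MSR [2] and for clipped gossip [11], [12] rest on graph robustness or on spectral properties of the regular subgraph. Our projection of received values around an agent's own prior is similar to the clipping in [11]. Under independent placement on a large bounded-degree graph, some regular agent has only malicious neighbors with high probability, so conditions that force the regular subgraph to be connected fail. Theorem 2 includes the error of such agents. Total variation penalties [13] also limit the pull of attackers, and [13] gives explicit guarantees when each stubborn agent is adjacent to all regular ones.

The closest works in technique concern almost-everywhere agreement and broadcast. Specially constructed bounded-degree networks tolerate many faults [14], including random faults of constant density [15]. Maurer and Tixeuil obtain broadcast among most agents of a grid by a hierarchy of clusters, and suggest that this approach extends to less regular topologies [16]. They also treat 4-connected planar graphs with well-separated attackers [17]. Our coalitions share the idea of building reliable links recursively, although our task is averaging and we do not claim broadcast or exact agreement. The new ingredient is Proposition 3, which finds such links at nearly linear total risk in every 5-connected graph. We know of no earlier result that identifies a sharp constant connectivity threshold for the centralized estimation rate.

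## VI. Conclusion and Future Research

For randomly placed attackers and i.i.d. sub-Gaussian priors, connectivity five on a known topology guarantees the error exponent of the complete graph, and connectivity four does not. This gives a design rule that can be verified in polynomial time and does not depend on the number of attackers.

Several questions remain. First, the logarithmic exponent 16 and the constants have not been optimized, so Theorem 2 is informative only for very small $\varepsilon$. Second, the number of transmissions serving each agent is bounded independently of $N$, but nested majority relaying may make it exponential in a power of $1/\varepsilon$. An efficient iterative dynamics with the same guarantee would be valuable, especially one that does not need the topology. Finally, Corollary 1 concerns the worst graph of each connectivity. Determining $e^*(G,\varepsilon)$ for individual graphs that violate Assumption 3 is open.

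## Appendix: Proof of Lemma 3

Write $\partial=\partial_H$ and $b=|\partial A|$. By (3) and (4), $5\le b\le9/2+\eta|A|$. Therefore $\eta|A|\ge1/2$, which gives
$$|A|\ge80,\qquad b\le10\eta|A|.\tag{7}$$
Let $\Gamma$ be the graph on $A\cup\partial A$ formed by the edges of $H$ with at least one endpoint in $A$.

*Step 1: the set $K_0$.* Call $v\in A$ *weak* if there is a set $Y\not\ni v$ of at most two vertices such that the component $Q$ of $v$ in $\Gamma-Y$ contains fewer than $s$ vertices of $A$. Let $K_0$ consist of the vertices of $A$ that are not weak.

Let $v$ be weak, with $Y$ and $Q$ as above. The set $\partial(Q\cap A)$ has at least three elements and lies in $(Q\cap\partial A)\cup Y$, so $Q$ meets $\partial A$. Also, every vertex of $Q$ has at most $s+1$ neighbors in $A$, since these lie in $(Q\cap A)\cup Y$.

A shortest path in $Q$ from $\partial A$ to $v$ thus starts in $\partial A$, continues through at most $s-1$ vertices of $A$, and uses only vertices with at most $s+1$ neighbors in $A$. Counting such paths and using (7), we get
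$$|O|\le b\sum_{k=0}^{s-1}(s+1)^k\le10\eta(s+1)^s|A|=|A|/8.$$
This proves claim 1.

*Step 2: separators of $A$ are large.* Let $A$ be the disjoint union of $A_1,S,A_2$, with no edge between $A_1$ and $A_2$. Write $a_j=|A_j|$ and suppose that $s\le a_1\le a_2$. Let $T$ be the set of vertices of $\partial A$ adjacent to both $A_1$ and $A_2$. By minimality, neither $A_1$ nor $A_2$ is tight. Hence
$$9+g(a_1)+g(a_2)<|\partial A_1|+|\partial A_2|\le b+2|S|+|T|.$$
Since $g'\le\eta$ on $[1,\infty)$, we have $b\le9/2+g(a_1+a_2)+\eta|S|$. By concavity,
$$g(a_1+a_2)-g(a_2)\le a_1g'(a_1)=(1-1/L)\,g(a_1).$$
Combining these inequalities with (4) gives $(2+\eta)(|S|+|T|)>9/2+\eta a_1/(3L)$. As $\eta<1/4$, it follows that
$$|S|+|T|>2+\frac{\eta a_1}{9L}.\tag{8}$$

*Step 3: distances stay short after two deletions.* Fix distinct $u,v\in K_0$ and a set $Y$ of at most two other vertices. Let $A^k(u)$ be the set of vertices of $A$ within distance $2k$ of $u$ in $\Gamma-Y$, and define $A^k(v)$ likewise.

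The set $\partial A$ is independent in $\Gamma$, so every path visits $A$ at least at every other step. Thus $A^k(u)$ grows strictly until it contains all vertices of $A$ in the component of $u$. Since $u$ is not weak, $|A^k(u)|\ge s$ for $k\ge s$. The same holds for $v$.

Let $k\ge s$, and suppose that the distance from $u$ to $v$ in $\Gamma-Y$, possibly infinite, exceeds $4k+2$. By symmetry, assume $|A^k(u)|\le|A^k(v)|$. Set
$$A_1=A^k(u),\qquad S=\big(A^{k+1}(u)\setminus A^k(u)\big)\cup(Y\cap A),\qquad A_2=A\setminus(A_1\cup S).$$
Then $A_2\supseteq A^k(v)$, and no vertex of $A_2$ is within distance two of $A_1$ in $\Gamma-Y$. So no edge joins $A_1$ to $A_2$, and $T\subseteq Y\setminus A$. Inequality (8) yields
$$|A^{k+1}(u)|\ge\Big(1+\frac\eta{9L}\Big)|A^k(u)|.$$
The product $|A^k(u)|\,|A^k(v)|$ therefore grows by this factor at each such $k$. It never exceeds $\exp(2L)$, so this can happen only $O(L^2)$ times. Hence $\Gamma-Y$ contains a $u$–$v$ path $P_Y$ of length at most $D=O(L^2)$.

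*Step 4: three disjoint paths.* Let $u,v\in K_0$ be nonadjacent. Form a subgraph $\Gamma'$ as the union of the following paths:

- the path $P_\emptyset$;
- the paths $P_{\{y\}}$, for $y$ internal to $P_\emptyset$;
- the paths $P_{\{y,y'\}}$, for such $y$ and for $y'$ internal to $P_{\{y\}}$.

This subgraph has $O(D^3)=O(L^6)$ vertices. Suppose that a set $Y$ of at most two vertices separates $u$ from $v$ in $\Gamma'$. It contains an internal vertex $y$ of $P_\emptyset$ and an internal vertex $y'\ne y$ of $P_{\{y\}}$. Then $Y=\{y,y'\}$, but $P_{\{y,y'\}}$ avoids $Y$, a contradiction. By Menger's theorem, $\Gamma'$ contains three internally disjoint $u$–$v$ paths. This proves claim 2. ∎

## References

[1] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

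[3] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Competition-based resilience in distributed quadratic optimization," *Proc. IEEE CDC*, 2022, arXiv:2203.14099.

[4] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Can competition outperform collaboration? The role of misbehaving agents," arXiv:2207.01346.

[5] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[6] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[7] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, vol. 46, 2018.

[8] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[9] J. Komlós and E. Szemerédi, "Topological cliques in graphs II," *Combin. Probab. Comput.*, vol. 5, 1996.

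[10] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[11] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545.

[12] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," arXiv:2410.10418.

[13] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264.

[14] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, vol. 17, 1988.

[15] M. Ben-Or and D. Ron, "Agreement in the presence of faults, on networks of bounded degree," *Inf. Process. Lett.*, vol. 57, 1996.

[16] A. Maurer and S. Tixeuil, "A scalable Byzantine grid," *Proc. ICDCN*, 2013, arXiv:1210.4640.

[17] A. Maurer and S. Tixeuil, "On Byzantine broadcast in planar graphs," arXiv:1301.2875.
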